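\documentclass[a4paper]{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,cite,algorithm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\RS}{\mathbb{R}}
\newcommand{\DS}{\mathbb{D}}
\newcommand{\ball}{\mathbf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

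\title{Optimal Kantorovich-type criteria for Anderson acceleration
with H\"older continuous derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small the initial residual $\f_0$ must be for Anderson acceleration to converge
when the fixed-point function has contraction factor $\theta$ and its Jacobian is H\"older
continuous with exponent $\nu$ and constant $H$. In an inner product norm we prove that
$\Lambda H\|\f_0\|^\nu\le c(1-\theta)^{(3+\nu)/2}$ suffices at every depth. Here $c$ is an
absolute constant, and one may take $\Lambda=1$ at depth one and $\Lambda=2M$ if the
coefficients have $\ell^1$ norm at most $M$. The theorem of Ling, Xiong and Liang corresponds
to the exponent $2+\nu$ and needs $\theta M\le1$. For $\nu=1$, our exponent $2$ also improves the
exponent $5/2$ of Pollock and Rebholz. A refined form of the criterion covers nonexpansive
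maps. At depth one the criterion is optimal up to an absolute constant for every $\nu$, as we
show with nearly affine planar contractions on which the method enters a six-cycle.
At larger depths we show that the dependence on $\Lambda$ is optimal, and that the whole
criterion is optimal if $\nu=1$. For general norms the optimal exponent is $2+\nu$.
\end{abstract}

\section{Introduction}

This paper is about the region of convergence of an accelerated version of the iteration
$\x_{k+1}=\g(\x_k)$ for the system
\begin{equation}\label{eq:system}
  \f(\x):=\g(\x)-\x=\mathbf{0},
\end{equation}
where $\g:\DS\to\RS^n$ is continuously differentiable on an open convex set
$\DS\subset\RS^n$. The method is due to Anderson \cite{Anderson1965}, and we study it
without damping, restarts or safeguards.

\begin{algorithm}[h]
\caption{Anderson acceleration of depth $m\ge1$}\label{alg:AA}
Start from $\x_0\in\DS$. For $k=0,1,2,\ldots$:
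\begin{itemize}[leftmargin=4.5em,itemsep=0em,topsep=0.2em]
\item[Step 1.] Evaluate $\f_k=\f(\x_k)$ and stop if $\f_k=\mathbf 0$.
  Let $W_k=\{\max(0,k-m),\ldots,k\}$.
\item[Step 2.] Let $\bm\alpha^{(k)}=(\alpha_j^{(k)})_{j\in W_k}$ be any minimizer of
  $\|\sum_{j\in W_k}\alpha_j\f_j\|$ subject to $\sum_{j\in W_k}\alpha_j=1$.
\item[Step 3.] Put $\x_{k+1}=\sum_{j\in W_k}\alpha_j^{(k)}\g(\x_j)$.
\end{itemize}
\end{algorithm}

Toth and Kelley \cite{TothK2015} proved local R-linear convergence for contractions with a
Lipschitz derivative, under the hypothesis $\sum_j|\alpha^{(k)}_j|\le M$, which they did not
need at depth one in the Euclidean norm. Chen and Kelley \cite{ChenK2019} weakened the
smoothness requirement. The gain of the minimization step was brought into the analysis in
\cite{PollockRX2019,EvansPRX2020}, and Pollock and Rebholz \cite{PollockR2021} replaced the
coefficient bound by uniform linear independence of the residual differences. Asymptotic factors
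below the contraction factor $\theta$ were obtained in
\cite{GarnerLZ2023,LermanZ2026,QuartzLD2026}.

Some restriction on $\x_0$ is necessary. Mai and Johansson \cite{MaiJ2020} found a scalar
contraction on which the depth-one method approaches a four-cycle. Quartz, Liu and De Sterck
\cite{QuartzLD2026} showed that $\theta=(3+2\sqrt5)/11$ is the threshold for global convergence
at depth one, and that for $m\ge2$ divergence occurs for every $\theta$. It is therefore natural
to ask how fast the region of convergence shrinks as $\theta\to1$, which is the regime where
acceleration is most needed.

Two explicit answers are closest to our work. For $m=1$ and a Jacobian with Lipschitz
constant $H$, Pollock and Rebholz \cite[Corollary 4.5]{PollockR2021} obtain monotone decrease of
the residuals once
\begin{equation}\label{eq:PR}
  \sqrt2\,H(\|\f_j\|+\|\f_{j-1}\|)<(1-\theta)^2\sqrt{1-\theta^2}
\end{equation}
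holds at two consecutive steps. For general $m$ and a Jacobian with H\"older exponent $\nu$ and
constant $H$, Ling, Xiong and Liang \cite[Theorem 3.1 and Remark 3.2]{LingXL2025} assume
$\theta M\le1$ and, subject to the size of the domain, guarantee convergence within the distance
\begin{equation}\label{eq:LXL}
  \left(\frac{(1-\theta)\nu}{M(1+M^\nu)}\right)^{1/\nu}\frac{\nu\, r_\nu}{(2+\nu)\kappa},
  \qquad r_\nu:=\big(H\|\f'(\x^*)^{-1}\|\big)^{-1/\nu},
\end{equation}
of the solution $\x^*$, where $\kappa$ is the condition number of $\f'(\x^*)$.
Since $\|\f'(\x^*)^{-1}\|$ may be as large as $1/(1-\theta)$, these results require
$H\|\f_0\|^\nu$ to be of order $(1-\theta)^{5/2}$ and $(1-\theta)^{2+\nu}$, respectively.
Moreover, $\theta M\le1$ leaves almost no room for extrapolation when $\theta$ is close to $1$.

Our purpose is to find the correct order. Let $\beta\le1/(1-\theta)$ be a Lipschitz constant of
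$\f^{-1}$. The main result, Theorem \ref{th:main}, says that in an inner product norm
Algorithm \ref{alg:AA} converges R-linearly if
\begin{equation}\label{eq:intro}
  \Lambda H\beta^{1+\nu}\|\f_0\|^\nu\le\tfrac1{300}\big(1-\theta+\beta^{-2}\big)^{(1-\nu)/2}.
\end{equation}
The number $\Lambda$ measures the size of the coefficients. It equals $1$ at depth one, and it is
finite under the hypothesis of \cite{TothK2015} as well as under that of \cite{PollockR2021}.
The condition $\theta M\le1$ is removed, the coefficients may grow as the residuals decrease, and
$\theta=1$ is allowed. For $\beta=1/(1-\theta)$ the criterion has order $(1-\theta)^{(3+\nu)/2}$.
For $\nu=1$ it has the form of the Kantorovich--Mysovskikh condition for Newton's method.
For $\nu<1$ the right-hand side of \eqref{eq:intro} contains a small factor that has no
counterpart for Newton's method. Our second main result, Theorem \ref{th:cycle}, shows that this
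factor is necessary, with exactly this exponent, already at depth one.

Section \ref{sec:pre} fixes the assumptions and proves a one-step estimate.
Section \ref{sec:conv} contains the convergence theorems, and Section \ref{sec:ex} the examples
that match them. Section \ref{sec:concl} states what remains open.

\section{Preliminaries}\label{sec:pre}

One norm on $\RS^n$ is used in Algorithm \ref{alg:AA} and in all hypotheses, and
$\ball(\x,r)$ is the corresponding open ball. Unless stated otherwise, we assume that there are
constants $\nu,\theta\in(0,1]$, $H>0$ and $\beta\ge1$ such that, for all $\x,\y\in\DS$,
\begin{align}
  \|\f'(\x)-\f'(\y)\|&\le H\|\x-\y\|^\nu,\label{A1}\\
  \|\g(\x)-\g(\y)\|&\le\theta\|\x-\y\|,\label{A2}\\
  \|\x-\y\|&\le\beta\|\f(\x)-\f(\y)\|.\label{A3}
\end{align}
A condition of type \eqref{A3} is used in \cite{PollockR2021}. If $\theta<1$, it follows from
\eqref{A2} with $\beta=1/(1-\theta)$, so only the range $(1-\theta)\beta\le1$ is of interest. We set
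\[
  \omega:=1-\theta+\beta^{-2}\in(0,2].
\]
For step $k$ of the algorithm we write
\begin{gather*}
  \bar\x_k=\sum_{j\in W_k}\alpha_j^{(k)}\x_j,\qquad
  \bar\f_k=\sum_{j\in W_k}\alpha_j^{(k)}\f_j,\\
  t_k=\|\bar\f_k\|,\qquad P_k=\max_{j\in W_k}\|\f_j\|,\qquad
  \sigma_k=\max_{j\in W_k}\|\f_j-\bar\f_k\|.
\end{gather*}
Thus $\x_{k+1}=\bar\x_k+\bar\f_k$, and minimality gives $t_k\le\|\f_j\|$ for every $j\in W_k$.
The gain of \cite{PollockRX2019} is $\eta_k=t_k/\|\f_k\|$.

We measure the coefficients by a transport (Kantorovich--Rubinstein) cost, so that large
coefficients of opposite signs on nearby residuals count for little.

\begin{definition}
Let $\e_j$, $j\in W_k$, be the unit vectors of the coefficient space, and let
\[
  \ell_k=\inf\Big\{\sum_{i,j\in W_k}|c_{ij}|\,\|\f_i-\f_j\| \;:\;
  \bm\alpha^{(k)}=\e_k+\sum_{i,j\in W_k}c_{ij}(\e_i-\e_j)\Big\}.
\]
The \emph{amplification factor} $\Lambda_k$ is the least number $\ge1$ with
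$\ell_k\le\Lambda_k\sigma_k$.
\end{definition}

\begin{lemma}\label{lem:Lambda}
The following bounds hold.
\begin{enumerate}
\item $\Lambda_k\le2\sum_j|\alpha_j^{(k)}|$.
\item If $K\ge1$ and the differences $\Delta\f_i=\f_{i+1}-\f_i$, $i\in W_k\setminus\{k\}$, satisfy
  $\sum_i|c_i|\|\Delta\f_i\|\le K\|\sum_ic_i\Delta\f_i\|$ for all real $c_i$, then $\Lambda_k\le K$.
\item If $\alpha_j^{(k)}=0$ for $j<k-1$, then $\Lambda_k=1$. This is always the case for $m=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use $\bm\alpha^{(k)}=\e_k+\sum_j\alpha_j^{(k)}(\e_j-\e_k)$ and
$\|\f_j-\f_k\|\le2\sigma_k$. Next let $\gamma_i=\sum_{j\le i}\alpha_j^{(k)}$. Then
$\bm\alpha^{(k)}=\e_k-\sum_{i<k}\gamma_i(\e_{i+1}-\e_i)$, so that
$\ell_k\le\sum_i|\gamma_i|\|\Delta\f_i\|$, while
$\|\sum_i\gamma_i\Delta\f_i\|=\|\f_k-\bar\f_k\|\le\sigma_k$. This gives (ii). It also gives (iii),
where the sums have at most one nonzero term.
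\end{proof}

Part (i) covers the hypothesis of \cite{TothK2015,LingXL2025}, and part (ii) covers the uniform
linear independence assumed in \cite{PollockR2021}. The next lemma bounds the nonlinear error of
a step by the spread $\sigma_k$ of the stored residuals, instead of their size.

\begin{lemma}\label{lem:step}
Suppose that $\x_j\in\DS$ for $j\in W_k$ and that
$h_k:=\Lambda_kH\beta^{1+\nu}\sigma_k^\nu\le1/10$. Then
\begin{equation}\label{eq:xbar}
  \|\bar\x_k-\x_k\|\le1.2\,\beta\sigma_k.
\end{equation}
If also $\bar\x_k,\x_{k+1}\in\DS$, then
\begin{equation}\label{eq:step}
  \|\f_{k+1}\|\le\theta t_k+3h_k\sigma_k.
\end{equation}
\end{lemma}

\begin{proof}
Let $R(\x)=\f(\x)-\f_k-\f'(\x_k)(\x-\x_k)$ and $S=\sum_j\alpha_j^{(k)}R(\x_j)$.
By \eqref{A3}, the stored iterates lie within $2\beta\sigma_k$ of $\x_k$. Hence
$\|R'\|\le H(2\beta\sigma_k)^\nu$ on their convex hull, and
\[
  \|R(\x_i)-R(\x_j)\|\le H(2\beta\sigma_k)^\nu\beta\|\f_i-\f_j\|,\qquad i,j\in W_k.
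\]
Since $R(\x_k)=\mathbf0$, each representation in the definition of $\ell_k$ gives
$S=\sum c_{ij}(R(\x_i)-R(\x_j))$. Therefore $\|S\|\le2^\nu h_k\sigma_k$.

Differentiating \eqref{A3} gives $\|\vv\|\le\beta\|\f'(\x_k)\vv\|$ for all $\vv$. As
$\f'(\x_k)(\bar\x_k-\x_k)=\bar\f_k-\f_k-S$, we get
$\|\bar\x_k-\x_k\|\le\beta(1+2h_k)\sigma_k$, which proves \eqref{eq:xbar}.
Furthermore $\f(\bar\x_k)-\bar\f_k=R(\bar\x_k)-S$, so
\[
  \|\f(\bar\x_k)-\bar\f_k\|\le\Big(\frac{1.2^{1+\nu}}{1+\nu}+2^\nu\Big)h_k\sigma_k\le3h_k\sigma_k,
\]
because the bracket is convex in $\nu$ and equals $2.2$ at $\nu=0$ and $2.72$ at $\nu=1$.
Finally, $\x_{k+1}=\bar\x_k+\bar\f_k$ implies
\begin{equation}\label{eq:split}
  \f_{k+1}=[\g(\x_{k+1})-\g(\bar\x_k)]+[\f(\bar\x_k)-\bar\f_k],
\end{equation}
which is the splitting used in \cite{TothK2015,LingXL2025}. The first term has norm at most
$\theta t_k$.
\end{proof}

\begin{lemma}\label{lem:spread}
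In any norm, $\sigma_k\le2P_k$. In an inner product norm, $\sigma_k^2\le P_k^2-t_k^2$.
\end{lemma}

\begin{proof}
The first claim follows from $t_k\le P_k$. For the second, $\bar\f_k$ has least norm on the
segment joining it to $\f_j$, $j\in W_k$. Thus $\langle\bar\f_k,\f_j-\bar\f_k\rangle\ge0$ and
$\|\f_j\|^2\ge t_k^2+\|\f_j-\bar\f_k\|^2$.
\end{proof}

\begin{remark}
Pollock and Rebholz \cite{PollockR2021} apply orthogonality to the newest residual and find that
the nonlinear terms carry a factor $\sqrt{1-\eta_k^2}$. We apply it to the whole window. Then
all $1+\nu$ powers of $\sigma_k$ in \eqref{eq:step} are small when the minimization gains little.
\end{remark}

\section{Convergence results}\label{sec:conv}

We treat an arbitrary depth first and then sharpen the constant for $m=\nu=1$.

\subsection{Semilocal and local convergence}

\begin{theorem}\label{th:main}
Assume \eqref{A1}--\eqref{A3} and $\ball(\x_0,8\beta\|\f_0\|)\subset\DS$. Let $m\ge1$, and let
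$\Lambda\ge1$ be such that
\begin{equation}\label{eq:growth}
  \Lambda_k\le\Lambda\max\big\{1,(\|\f_0\|/P_k)^\nu\big\}
\end{equation}
at every step performed by Algorithm $\ref{alg:AA}$. Put $h:=\Lambda H\beta^{1+\nu}\|\f_0\|^\nu$.
\begin{enumerate}
\item If the norm comes from an inner product and $h\le\omega^{(1-\nu)/2}/300$, then
  \[
    \|\f_k\|\le2\Big(1-\frac{\omega}{120}\Big)^{\lfloor k/(m+2)\rfloor}\|\f_0\|.
  \]
\item If the norm is arbitrary, $\theta<1$ and $h\le(1-\theta)/24$, then
  \[
    \|\f_k\|\le\Big(\frac{1+\theta}2\Big)^{k/(m+1)}\|\f_0\|.
  \]
\end{enumerate}
In both cases the iterates remain in $\DS$, the system \eqref{eq:system} has exactly one solution
$\x^*\in\DS$, and $\|\x_k-\x^*\|\le\beta\|\f_k\|$.
\end{theorem}

\begin{proof}
Write $F=\|\f_0\|$. Suppose that $\x_0,\ldots,\x_k\in\DS$, that $P_k,\sigma_k\le2F$ and that
$h_k\le1/10$. By \eqref{A3} and \eqref{eq:xbar},
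\begin{equation}\label{eq:domain}
  \|\bar\x_k-\x_0\|+t_k\le3\beta F+2.4\beta F+2F<8\beta F.
\end{equation}
Hence $\bar\x_k,\x_{k+1}\in\DS$ and \eqref{eq:step} holds.

We prove (i) in three steps.

\emph{One iteration.} Suppose that $\x_0,\ldots,\x_k\in\DS$ and $P_k\le2F$, and let
$s=\sigma_k/P_k\le1$. By \eqref{eq:growth}, $h_k\le2hs^\nu\le1/10$, so \eqref{eq:domain} applies.
The weighted arithmetic--geometric mean inequality gives
\[
  \omega^{(1-\nu)/2}s^{1+\nu}\le\frac{1-\nu}2\,\omega+\frac{1+\nu}2\,s^2\le\frac\omega2+s^2,
\]
and Lemma \ref{lem:spread} gives $s^2P_k\le2(P_k-t_k)$. Consequently
\[
  3h_k\sigma_k\le6hs^{1+\nu}P_k\le\frac{\omega P_k}{100}+\frac{P_k-t_k}{25}.
\]
Inserting this into \eqref{eq:step}, we find that
\begin{equation}\label{eq:key}
  \|\f_{k+1}\|\le\Big(1+\frac{\omega}{100}\Big)Q-\frac{24}{25}\,(Q-\theta t_k)
  \qquad\text{for every }Q\ge P_k.
\end{equation}

\emph{Two iterations.} Now suppose that $P_k\le F$, and fix $Q=(1+\omega/100)P_k\le2F$.
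By \eqref{eq:key} with $P_k$ in place of $Q$, we have $\|\f_{k+1}\|\le Q$, and so $P_{k+1}\le Q$.
Choose $i\in\{k,k+1\}$ with $t_i=\min\{t_k,t_{k+1}\}$. Since $k,k+1\in W_{k+1}$, it follows from
\eqref{A3}, \eqref{eq:xbar} and Lemma \ref{lem:spread} that
\[
  t_i\le t_k=\|\x_{k+1}-\bar\x_k\|\le\|\x_{k+1}-\x_k\|+\|\x_k-\bar\x_k\|
  \le\beta(2\sigma_{k+1}+1.2\sigma_k)\le3.2\,\beta\sqrt{Q^2-t_i^2}.
\]
Thus $Q^2\le(1+10.24\beta^2)(Q^2-t_i^2)\le12\beta^2(Q^2-t_i^2)$. Using
$2\theta t_iQ\le\theta^2Q^2+t_i^2$, we get
\[
  Q-\theta t_i\ge\frac{1-\theta^2}2\,Q+\frac{Q^2-t_i^2}{2Q}\ge\frac{\omega Q}{24}.
\]
So \eqref{eq:key} at step $i$ yields $\|\f_{i+1}\|\le(1-0.03\,\omega)Q$.

\emph{A full window.} For $j=i+1,\ldots,i+m$ the index $i+1$ belongs to $W_j$, and therefore
$t_j\le(1-0.03\,\omega)Q$. By induction on $j$ we have $P_j\le Q$, and \eqref{eq:key} gives
\[
  \|\f_{j+1}\|\le(1+0.01\,\omega-0.0288\,\omega)Q=(1-0.0188\,\omega)Q.
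\]
For $k'=i+m+1\le k+m+2$ we have $W_{k'}=\{i+1,\ldots,k'\}$, whence
\[
  P_{k'}\le(1-0.0188\,\omega)(1+0.01\,\omega)P_k\le(1-\omega/120)P_k.
\]
All residuals with index between $k$ and $k'$ have norm at most $Q\le2P_k$. Starting at $k=0$ and
repeating this argument proves the bound in (i).

For (ii), suppose inductively that $\x_0,\ldots,\x_k\in\DS$ and $P_k\le F$. Then
$\sigma_k\le2P_k$ and $h_k\le2h\le1/12$. By \eqref{eq:domain} and \eqref{eq:step},
\[
  \|\f_{k+1}\|\le(\theta+12h)P_k\le\frac{1+\theta}2P_k.
\]
This closes the induction and implies the stated bound.

In both cases the algorithm stops at a solution or $\f_k\to\mathbf0$. In the latter case
\eqref{A3} shows that $\{\x_k\}$ is a Cauchy sequence whose limit $\x^*$ satisfies
$\|\x^*-\x_0\|\le\beta F$. So $\x^*\in\DS$ and $\f(\x^*)=\mathbf0$. Uniqueness and the error bound
follow from \eqref{A3}.
\end{proof}

\begin{remark}
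Condition \eqref{eq:growth} holds automatically with $\Lambda=1$ if $m=1$, and it holds with
$\Lambda=2M$ if $\sum_j|\alpha_j^{(k)}|\le M$. The proof uses only that the admissible coefficients
form a convex set containing the unit vectors. It therefore applies unchanged when the constraint
$\sum_j|\alpha_j|\le M$, $M\ge1$, is added to Step 2, as in \cite{LermanZ2026}. For that variant the
criterion can be checked before the iteration is run.
\end{remark}

\begin{remark}
The second step of the proof is what permits $\theta=1$, where the plain iteration need not
converge. It rests on the principle that little progress forces small least-squares corrections,
which is used for affine contractions in \cite{GarnerLZ2023,LermanZ2026}. A two-step estimate at
depth one also appears in \cite{QuartzLD2026}.
\end{remark}

We next put the result in the local form used in \cite{LingXL2025}.

\begin{corollary}\label{cor:local}
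Let $\f(\x^*)=\mathbf0$, let $\f'(\x^*)$ be nonsingular with condition number $\kappa$, and assume
only \eqref{A1} and \eqref{A2}, on $\ball(\x^*,\hat r)$. Put $\beta=2\|\f'(\x^*)^{-1}\|$. Let
$h_*=\omega^{(1-\nu)/2}/300$ for an inner product norm, or $h_*=(1-\theta)/24$ for an arbitrary
norm. If \eqref{eq:growth} holds and
\begin{equation}\label{eq:radius}
  \|\x_0-\x^*\|<\frac1{25\kappa}\min\Big\{\hat r,\ \Big(\frac{h_*}{2\Lambda}\Big)^{1/\nu}r_\nu\Big\},
\end{equation}
with $r_\nu$ as in \eqref{eq:LXL}, then the corresponding conclusions of Theorem $\ref{th:main}$ hold.
\end{corollary}

\begin{proof}
We have $\beta\ge1$ because $\|\f'(\x^*)\|\le2$. On
$\DS=\ball(\x^*,\min\{\hat r,2^{-1/\nu}r_\nu\})$ we have $\|\f'(\x)-\f'(\x^*)\|\le1/\beta$.
This gives \eqref{A3} and also $\beta\|\f_0\|\le3\kappa\|\x_0-\x^*\|$. Hence
$\ball(\x_0,8\beta\|\f_0\|)\subset\DS$ and
$h\le2\Lambda(3\kappa\|\x_0-\x^*\|/r_\nu)^\nu\le h_*$.
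\end{proof}

\begin{remark}
Take $\Lambda=2M$ and compare the $\nu$th powers of the radii \eqref{eq:LXL} and \eqref{eq:radius}.
In an inner product norm, the factor $(1-\theta)/M^{1+\nu}$ is replaced by $\omega^{(1-\nu)/2}/M$,
and no relation between $\theta$ and $M$ is needed. For $\nu=1$ the contraction factor drops out of
the radius. The improvement concerns the order: our numerical constants have not been optimized.
\end{remark}

The asymptotic factor follows from Lemma \ref{lem:step} by an induction as in \cite{TothK2015}.

\begin{proposition}\label{prop:rate}
Let an infinite sequence generated by Algorithm $\ref{alg:AA}$ lie in $\DS$ and converge to a
solution $\x^*\in\DS$. If $\Lambda_kP_k^\nu\to0$, in particular if $\{\Lambda_k\}$ is bounded, then
\[
  \limsup_{k\to\infty}\|\x_k-\x^*\|^{1/k}\le\theta\limsup_{k\to\infty}\eta_k.
\]
\end{proposition}

\begin{proof}
We have $h_k\to0$, so $\bar\x_k\to\x^*$ by \eqref{eq:xbar}. For large $k$, \eqref{eq:step} gives
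$\|\f_{k+1}\|\le\theta\eta_k\|\f_k\|+6h_kP_k$. We may assume $\theta\limsup\eta_k<1$. For any
$q\in(\theta\limsup\eta_k,1)$ we eventually have $\theta\eta_k+6h_kq^{-m}\le q$. Induction gives
$\|\f_k\|=O(q^k)$, and \eqref{A3} completes the proof.
\end{proof}

This applies to every sequence covered by \cite[Theorem 3.1]{LingXL2025}. The factor given there
exceeds $\theta\sup_k\eta_k$ and tends to $1$ as $m\to\infty$ with the other quantities fixed.

\subsection{An explicit criterion for depth $m=1$}

\begin{theorem}\label{th:one}
Let $m=1$, and assume \eqref{A1}--\eqref{A3} in an inner product norm with $\nu=1$ and $\theta<1$.
If $\ball(\x_0,8\beta\|\f_0\|)\subset\DS$ and
\[
  h:=H\beta^2\|\f_0\|<1+\sqrt{1-\theta^2},
\]
then the iterates remain in $\DS$ and $\|\f_k\|\le q^{k/2}\|\f_0\|$, where $q=\theta$ if
$h\le\theta$, and $q=(h^2+\theta^2)/(2h)<1$ otherwise.
\end{theorem}

\begin{proof}
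Clearly $\x_1\in\DS$ and $\|\f_1\|\le\theta\|\f_0\|\le q\|\f_0\|$. Let $k\ge1$ and
$P_k\le\|\f_0\|$. For $j\in\{k-1,k\}$, the vectors $\bar\x_k-\x_j$ and $\bar\f_k-\f_j$ are the same
multiple of $\x_k-\x_{k-1}$ and $\f_k-\f_{k-1}$, respectively. So
$\|\bar\x_k-\x_j\|\le\beta\sigma_k$, and $\bar\x_k,\x_{k+1}\in\DS$ as in \eqref{eq:domain}.
The error bound for linear interpolation along the line through $\x_{k-1}$ and $\x_k$, which is
also valid outside the segment, gives
\[
  \|\f(\bar\x_k)-\bar\f_k\|\le\frac H2\|\bar\x_k-\x_k\|\,\|\bar\x_k-\x_{k-1}\|
  \le\frac{h}{2P_k}(P_k^2-t_k^2).
\]
By \eqref{eq:split},
$\|\f_{k+1}\|\le P_k\max_{0\le t\le1}\{\theta t+\frac h2(1-t^2)\}=qP_k$.
For $h>\theta$ the inequality $q<1$ is equivalent to $(h-1)^2<1-\theta^2$, and this holds on
$(\theta,1+\sqrt{1-\theta^2})$. The claim follows by induction.
\end{proof}

\begin{remark}
In particular $H\|\f_0\|\le(1-\theta)^2$ suffices for convergence. This improves on \eqref{eq:PR} by
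a factor of order $(1-\theta)^{-1/2}$, although we do not assert that the residuals are monotone.
With the same data, Mysovskikh's theorem for Newton's method \cite{OrtegaR1970} asks for $h<2$.
\end{remark}

\section{Extremal examples}\label{sec:ex}

We give three families of examples. They address the exponent in Theorem \ref{th:main}(i), the
exponent in Theorem \ref{th:main}(ii), and the factor $\Lambda$. All maps are smooth and defined on
the whole space. Replacing $\g$ by $c\,\g(\cdot/c)$ and $\x_0$ by $c\,\x_0$ preserves
$H\|\f_0\|^\nu$, so $H$ can be given any value. We repeatedly use that a scalar function with
$|\Phi'|,|\Phi''|\le C_0$ satisfies $|\Phi'(y)-\Phi'(\tilde y)|\le2C_0|y-\tilde y|^\nu$ for every
$\nu\in(0,1]$.

\subsection{A six-cycle in the Euclidean plane}

For a real sequence $y=(y_k)$ of period six with $u_k:=y_k-y_{k-1}\ne0$, define
\[
  G_1(y)=\sum_{k=1}^6y_{k+1}u_k,\qquad G_2(y)=\sum_{k=1}^6\frac1{u_k},\qquad
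  G_3(y)=\sum_{k=1}^6\frac{y_{k-1}}{u_k}.
\]
If $q_{k+1}=q_k-1/u_{k+1}$, then summation by parts gives
\begin{equation}\label{eq:parts}
  q_{j+6}-q_j=-G_2,\qquad\sum_{k=j+1}^{j+6}q_ku_k=G_3-y_jG_2.
\end{equation}

\begin{lemma}\label{lem:G}
There is $y^\circ\in\RS^6$ with distinct entries at which $(G_1,G_2,G_3)$ vanishes and has a
Jacobian of rank three.
\end{lemma}

\begin{proof}
On the family $(y_1,\ldots,y_6)=(1/A,-1/B,1/C,-1/A,1/B,-1/C)$ we have $u_{k+3}=-u_k$, and
\[
  G_1=-\frac{4(A+B+C)}{ABC},\qquad G_2=0,\qquad
  G_3=-2\Big(\frac B{A+B}+\frac C{B+C}+\frac A{C+A}\Big).
\]
On the curve $B=1$, $C=-1-A$ this gives $G_1=0$ and $G_3=2(A^3-3A-1)/(A(1+A))$. Let $y^\circ$
correspond to the simple root $A=2\cos(\pi/9)$. Its entries are distinct because $1<A<1+A$.

At $y^\circ$, the derivative of $(G_1,G_2,G_3)$ along the curve is $(0,0,d_3)$ with $d_3\ne0$.
The derivative with respect to $C$ alone is $(d_1,0,*)$ with $d_1\ne0$. Finally,
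$\partial G_2/\partial y_2=u_3^{-2}-u_2^{-2}\ne0$, since $|u_3|=1-1/(1+A)<1<1+1/A=|u_2|$.
These three derivatives are linearly independent.
\end{proof}

\begin{theorem}\label{th:cycle}
There are absolute constants $C$ and $\beta_0$ with the following property. Let
$\nu,\theta\in(0,1]$, $\beta\ge\beta_0$ and $(1-\theta)\beta\le1$. Then there are a smooth strict
contraction $\g$ of the Euclidean plane satisfying \eqref{A1}--\eqref{A3} and a point $\x_0$ with
\[
  H\beta^{1+\nu}\|\f_0\|^\nu\le C\,\omega^{(1-\nu)/2},
\]
such that Algorithm $\ref{alg:AA}$ with $m=1$ has a unique minimizer at every step and
$\x_2,\x_3,\ldots$ run periodically through six distinct points.
\end{theorem}

\begin{proof}
\emph{Coordinates.} Identify $\RS^2$ with $\mathbb C$. For small $\eps,\rho>0$ put
$s=\sqrt{\eps\rho}$ and $\lambda=s^2+\ii s\eps$. Define real affine coordinates $(y,z)$ of
$\x\in\mathbb C$ by $-\lambda\x=1+s^2z+\ii sy$. For a real function $\Phi$ to be chosen, let
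\begin{equation}\label{eq:map}
  \f(\x)=-\lambda\x+s^2\Phi(y)=1+s^2\phi+\ii sy,\qquad\phi:=z+\Phi(y).
\end{equation}
If $\bar\x$ has coordinates $(\bar y,\bar z)$ and $\bar\f=a+\ii s\bar y$ with $a$ real, then
multiplication by $-\lambda$ shows that $\bar\x+\bar\f$ has coordinates
\begin{equation}\label{eq:update}
  \big((1-\eps\rho)\bar y-\eps a,\ \ \bar z-a+\eps\bar y\big).
\end{equation}

We first construct triples $(y_k,z_k,\phi_k)$ and interpolate $\Phi$ afterwards. Let
$u_k=y_k-y_{k-1}\ne0$, and introduce the slopes $p_k=(\phi_k-\phi_{k-1})/u_k$ and
$q_k=(z_k-z_{k-1})/u_k$. An affine combination of the two stored points is determined by its
coordinate $\bar y_k$. The combined residual is $a_k+\ii s\bar y_k$, where
\[
  a_k=1+\eps\rho\,[\phi_k+p_k(\bar y_k-y_k)].
\]
It is the unique minimizer exactly when it is orthogonal to
$\f_k-\f_{k-1}=u_k(s^2p_k+\ii s)\ne0$. So step $k$ of the algorithm is described by
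\begin{equation}\label{eq:rec}
\begin{gathered}
  a_kp_k+\bar y_k=0,\qquad y_{k+1}=(1-\eps\rho)\bar y_k-\eps a_k,\\
  z_{k+1}=z_k+q_k(\bar y_k-y_k)-a_k+\eps\bar y_k.
\end{gathered}
\end{equation}
These equations are smooth in $(\eps,\rho)$ on a full neighborhood of $(0,0)$.

\emph{The cycle.} Take a sequence $y$ of period six near $y^\circ$, and put $\phi_0=z_0=z_1=0$.
For $k=1,\ldots,6$ in turn, solve the first two equations of \eqref{eq:rec} for $(\bar y_k,p_k)$,
with $\phi_k=\phi_{k-1}+p_ku_k$, and define $z_{k+1}$ by the third. At $\eps=\rho=0$ the equations read
\[
  p_k=-\bar y_k,\qquad\bar y_k=y_{k+1},\qquad q_{k+1}=q_k-1/u_{k+1}.
\]
By the implicit function theorem, this procedure defines smooth functions of $(y,\eps,\rho)$ near
$(y^\circ,0,0)$. It yields a periodic solution of \eqref{eq:rec} when
$(\phi_6-\phi_0,\,q_7-q_1,\,z_7-z_1)$ vanishes. At $\eps=\rho=0$ this vector equals
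$(-G_1,\,-G_2,\,G_3-y_1G_2)$ by \eqref{eq:parts}. Lemma \ref{lem:G} and the implicit function theorem
now give a solution $(y_k,z_k,\phi_k)$ of period six that depends smoothly on $(\eps,\rho)$ and has
$y=y^\circ$ at $(0,0)$.

\emph{The start.} We keep this solution for $k\ge2$ and replace the triples of index $0$ and $1$ by
\begin{align*}
  (y_1',z_1',\phi_1')&=(y_2,z_2,\phi_2)+(y_1'-y_2)\,(1,q_2,p_2),& y_1'&=Y_1/\eps,\\
  (y_0',z_0',\phi_0')&=(y_1',z_1',\phi_1')+(y_0'-y_1')\,(1,q,p),& y_0'&=Y_0/\eps,
\end{align*}
with $Y_0,Y_1,p,q$ to be found. The slopes $p_2,q_2$ are unchanged, so \eqref{eq:rec} remains true
for $k\ge2$. On the line through the two new triples, the value of $1+s^2\phi$ at $y=Y/\eps$ is
\[
  a(Y)=1+\rho\,[\eps(\phi_2-p_2y_2)+p_2Y_1+p(Y-Y_1)].
\]
Let $\bar y$ be a further unknown, and write $a'=a(Y_0)$ and $a''=a(\eps\bar y)$.
By \eqref{eq:update}, the relation $\x_1=\x_0+\f_0$ amounts to
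\[
  Y_1=Y_0-\eps(\rho Y_0+\eps a'),\qquad Y_0=a'-q(\rho Y_0+\eps a').
\]
The equations \eqref{eq:rec} for $k=1$ become
\[
  a''p+\bar y=0,\qquad y_2=(1-\eps\rho)\bar y-\eps a'',\qquad
  (q-q_2)Y_1=\eps(q\bar y-q_2y_2-a''+\eps\bar y).
\]
These five equations are smooth at $\eps=\rho=0$. There they form the triangular system
\[
  Y_0=1,\qquad Y_1=Y_0,\qquad\bar y=y_2,\qquad p=-\bar y,\qquad(q-q_2)Y_1=0,
\]
whose Jacobian at its solution is nonsingular. So they too have a smooth solution near $(0,0)$.

\emph{The function $\Phi$.} For small $\eps,\rho>0$ we have $y_1'\ge1/(2\eps)$ and
$y_0'-y_1'=\rho Y_0+\eps a'\in(0,1)$. The six values $y_k$ are bounded and more than $4d$ apart, for
an absolute constant $d>0$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and zero outside $[-2,2]$.
Put $L(y)=\phi_2-z_2+(p_2-q_2)(y-y_2)$ and
\[
  \Phi(y)=L(y)+\sum_{k=2}^7[\phi_k-z_k-L(y_k)]\,\chi\Big(\frac{y-y_k}d\Big)
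  +(p-q-p_2+q_2)(y-y_1')\chi(y-y_1').
\]
Then $\phi=z+\Phi(y)$ holds at all eight triples. All coefficients are bounded, so
$|\Phi'|,|\Phi''|\le C_0$ with $C_0$ absolute. With this $\Phi$, Algorithm \ref{alg:AA} applied to
\eqref{eq:map} generates the constructed points. It never stops, since every residual has real part
close to $1$.

\emph{The constants.} The gradient of $y$ with respect to $\x$ has norm $|\lambda|/s$. Hence the
nonlinear term in \eqref{eq:map} has Lipschitz constant at most $C_0s|\lambda|$, and \eqref{A1} holds with
\[
  H=2C_0|\lambda|^{1+\nu}s^{1-\nu}.
\]
Also $\|\f_0\|=|a'+\ii sY_0/\eps|\le2(1+s/\eps)$. For a constant $K\ge2$, choose
\[
  s=K\sqrt\omega,\qquad\eps=\frac2{\beta s},\qquad\rho=\frac{s^2}\eps.
\]
Since $\beta^{-2}\le\omega\le2/\beta$, we have $\eps\le2/K$, $s\le K\sqrt{2/\beta}$, $s/\eps\le K^2$
and $\rho\le K^2s$. By fixing first $K$ and then $\beta_0$ large enough, we make $\eps,\rho,s$
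smaller than any given absolute constant. As $|\lambda|\le s(s+\eps)$, the Lipschitz constant of $\g$
is then at most
\[
  |1-\lambda|+C_0s|\lambda|\le1-s^2+\tfrac12|\lambda|^2+C_0s|\lambda|
  \le1-\tfrac12s^2\le1-\omega<\theta.
\]
Moreover $2/\beta\le|\lambda|\le2(1+K^2)/\beta$. The lower bound gives
$|\lambda|(1-C_0s)\ge1/\beta$, and hence \eqref{A3}. The upper bound gives
\[
  H\beta^{1+\nu}\|\f_0\|^\nu\le16\,C_0(1+K^2)^3K\,\omega^{(1-\nu)/2}.\qedhere
\]
\end{proof}

\begin{remark}
In this example the Jacobian $\f'$ differs from the constant $-\lambda$ by a relative error
$O(\sqrt\omega)$ on the whole plane. The scalar four-cycles of \cite{MaiJ2020,QuartzLD2026} instead
use a large relative change of slope. Here $\kappa\le3$, $\|\f'(\x^*)^{-1}\|\le\beta$ and
$\|\x_0-\x^*\|\le\beta\|\f_0\|$. It follows that, for $m=1$ and the Euclidean norm, the radius
\eqref{eq:radius} cannot be multiplied by more than $C_1^{1/\nu}$, with $C_1$ absolute.
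Some lower bound on $\beta$ is unavoidable, because the depth-one method converges globally for
small $\theta$ \cite{QuartzLD2026}.
\end{remark}

\subsection{The maximum norm}

The next example, read with $\beta=1/(1-\theta)$, matches Theorem \ref{th:main}(ii). It uses the
freedom to choose among several minimizers.

\begin{theorem}\label{th:max}
There are absolute constants $C$ and $\theta_0<1$ such that the following holds for all $m\ge1$,
$\nu\in(0,1]$ and $\theta\in[\theta_0,1)$. Some smooth map on $(\RS^2,\|\cdot\|_\infty)$ satisfying
\eqref{A1} and \eqref{A2} admits a nonconvergent run of Algorithm $\ref{alg:AA}$ with $\Lambda_k=1$
for all $k$ and $H\|\f_0\|^\nu\le C(1-\theta)^{2+\nu}$.
\end{theorem}

\begin{proof}
Let $\mu=2(1-\theta)$ and $A=\mu\left(\begin{smallmatrix}2&-1\\0&1\end{smallmatrix}\right)$.
Define coordinates by $-A\x=(1+\mu z,\,y)$, and put
\[
  \f(\x)=-A\x-(\mu\Phi(y),0).
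\]
On the curve $z=\Phi(y)$ the residual is $(1,y)$. If all stored iterates lie on this curve, then
every affine combination with $|\bar y|\le1$ is a minimizer. The next iterate has coordinates
$((1-\mu)\bar y,\ \bar z-2+\bar y)$. We combine only the last two iterates, so $\Lambda_k=1$ by
Lemma \ref{lem:Lambda}(iii).

Start at $(y_0,z_0)=(2,0)$, so that $(y_1,z_1)=(2-2\mu,0)$. For $k\ge2$ prescribe $y_k=\delta Y_k$,
where $\delta>0$ is small and $Y$ is a sequence of period six near $y^\circ$. This determines $z_k$.
The scaled slopes $Q_k=\frac\delta2(z_k-z_{k-1})/(y_k-y_{k-1})$ satisfy
\[
  Q_2=\frac{\delta}{2(1-\mu)},\qquad
  Q_{k+1}=Q_k+\frac{(\mu Q_k+\delta/2)Y_{k+1}/(1-\mu)-1}{Y_{k+1}-Y_k}\quad(k\ge2).
\]
The run is periodic from $k=2$ on if $Q_8=Q_2$ and $\sum_{k=3}^8Q_k(Y_k-Y_{k-1})=0$.
At $\delta=\mu=0$ these equations are $G_2(Y)=0$ and $G_3(Y)-Y_2G_2(Y)=0$, by \eqref{eq:parts}.
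By Lemma \ref{lem:G} they have a solution near $y^\circ$ for all small $\delta$ and $\mu$.

Fix a small $\delta$. The six values $y_k$ lie in $[-1/2,1/2]$ and are separated, and the $z_k$ are
bounded, uniformly for small $\mu$. So there is a smooth $\Phi$ with $\Phi=0$ on $[1,\infty)$,
$\Phi(y_k)=z_k$ and $|\Phi'|,|\Phi''|\le C_0$, where $C_0$ is absolute. Since
$\|I-A\|_\infty=1-\mu$, the Lipschitz constant of $\g$ is at most $1-\mu+C_0\mu^2\le\theta$ for small
$\mu$. Finally, \eqref{A1} holds with $H=2C_0\mu^{2+\nu}$, and $\|\f_0\|_\infty=2$.
\end{proof}

\subsection{The amplification factor for depth $m\ge2$}

Divergence through a bad choice of minimizers in one dimension was shown by Lerman and Zhang
\cite{LermanZ2026}. Adding small transverse coordinates to make the minimizers unique is an idea of
Quartz, Liu and De Sterck \cite{QuartzLD2026}. The following quantitative version locates the
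threshold at which such failures begin.

\begin{theorem}\label{th:Lambda}
There is an absolute constant $C$ with the following property. Let $m\ge2$, $\nu,\theta\in(0,1]$,
$\beta\ge4$, $(1-\theta)\beta\le1$ and $\Lambda\ge C$. Then some smooth map on $\RS$ satisfying
\eqref{A1}--\eqref{A3} admits a run of Algorithm $\ref{alg:AA}$ with
\[
  \Lambda H\beta^{1+\nu}\|\f_0\|^\nu\le C,\qquad\Lambda_k\le\Lambda\quad(k\ge0),\qquad
  \|\f_k\|\ge2^{k-3}\|\f_0\|\quad(k\ge3).
\]
For every $N$, the same holds for $k\le N$ with a map on Euclidean $\RS^{N+2}$ for which the
minimizers at all steps $k\le N$ are unique.
\end{theorem}

\begin{proof}
Fix a smooth $\psi$ with $|\psi'|,|\psi''|\le C_0$, where $C_0\ge3$, such that $\psi(0)=1$,
$\psi=0$ on $[1/2,1]$, and $\psi(x)=-x\cos(\pi\log_2x)$ for $x\ge2$. Let $\lambda=2/\beta$ and
$\delta=16/\Lambda$, and assume $\Lambda\ge64C_0$. For
\[
  f(x)=\lambda(\delta\psi(x)-x)
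\]
we have $3\lambda/4\le-f'\le5\lambda/4$. So \eqref{A1}--\eqref{A3} hold with
$H=3C_0\lambda\delta$, each with room to spare. From $x_0=1$ the algorithm produces $x_1=1-\lambda$
and $x_2=0$, with $\bar f_1=0$ and $\alpha_1^{(1)}=1/\lambda$.

We show that $x_{k+1}=2^{k-1}$ can be reached for each $k\ge2$. The chord slopes
$p_k=(\psi(x_k)-\psi(x_{k-1}))/(x_k-x_{k-1})$, $k\ge1$, are
$0,\,-1/(1-\lambda),\,1/2,\,-3,\,3,\,-3,\ldots$. Thus $|p_k|\le3$ and $1\le|p_k-p_{k-1}|\le6$.
Solve
\[
  c+c'=x_{k+1}-x_k,\qquad cp_k+c'p_{k-1}=x_{k+1}/\delta-\psi(x_k),
\]
and set
\[
  \bm\alpha^{(k)}=\e_k+c\,\frac{\e_k-\e_{k-1}}{x_k-x_{k-1}}
  +c'\,\frac{\e_{k-1}-\e_{k-2}}{x_{k-1}-x_{k-2}}.
\]
Then $\bar x_k=x_{k+1}$ and $\bar f_k=0$, so this is a minimizer. We have
$|c(p_k-p_{k-1})-x_{k+1}/\delta|\le4x_{k+1}$ and $\delta\le1/12$. Hence
$|c|+|c'|\le3x_{k+1}/\delta$ and $|c|>x_{k+1}\ge|x_k-x_{k-1}|$. In particular $\alpha_k^{(k)}\ne0$.
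Furthermore,
\[
  \ell_k\le\frac{15\lambda x_{k+1}}{4\delta},\qquad
  \sigma_k\ge\max\{|f_k|,|f_{k-1}|\}\ge\frac{\lambda x_{k+1}}4,
\]
so $\Lambda_k\le15/\delta<\Lambda$. As $|f_0|=\lambda$, we get
$\Lambda H\beta^{1+\nu}|f_0|^\nu\le192C_0$ and $|f_k|\ge(1-\delta)2^{k-2}|f_0|$ for $k\ge3$.
This proves the first claim with $C=200C_0$.

For the second claim, let $\vv_0,\ldots,\vv_N$ be an orthonormal basis of $\RS^{N+1}$. Put
$\w_0=\bar\w_0=\vv_0$, and for $1\le k\le N$ define $\bar\w_k$ and $\w_k$ by
\[
  \bar\w_k=\tfrac12\big(\bar\w_{k-1}+\|\bar\w_{k-1}\|\vv_k\big),\qquad
  \sum_{j\in W_k}\alpha_j^{(k)}\w_j=\bar\w_k.
\]
Then $\w_0,\ldots,\w_k$ is a basis of the span of $\vv_0,\ldots,\vv_k$. We claim that
$\langle\bar\w_k,\w_j\rangle=\|\bar\w_k\|^2$ for $j\le k$. For $j<k$, both sides equal
$\|\bar\w_{k-1}\|^2/2$ by induction. For $j=k$ the claim then follows from the definition of $\w_k$.

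Let $\bm\xi_0=\mathbf0$ and $\bm\xi_{k+1}=\sum_j\alpha_j^{(k)}(\bm\xi_j+\w_j)$. Choose a smooth
compactly supported $V:\RS\to\RS^{N+1}$ with $V(x_k)=\bm\xi_k+\w_k$ for $k\le N$, and consider
\[
  \g(x,\bm\xi)=(x+f(x),\,\eps V(x)).
\]
The residuals at the points $(x_k,\eps\bm\xi_k)$ are $(f_k,\eps\w_k)$, and they are linearly
independent. For $1\le k\le N$, their combination with the coefficients $\bm\alpha^{(k)}$ is
$(0,\eps\bar\w_k)$, which is orthogonal to all differences of stored residuals. So
$\bm\alpha^{(k)}$ is the unique minimizer, and these points are the iterates. All the required
estimates held with room to spare in the scalar example, so they persist for small $\eps>0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For a contraction with a $\nu$-H\"older Jacobian, Anderson acceleration converges when
$\Lambda H\|\f_0\|^\nu$ is below a constant multiple of $(1-\theta)^{(3+\nu)/2}$ in an inner product
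norm, or of $(1-\theta)^{2+\nu}$ in a general norm. The exponent for general norms is optimal at
every depth (Theorem \ref{th:max}). Up to an absolute constant, and for large $\beta$, the
criterion \eqref{eq:intro} is optimal at depth one for all $\nu$ (Theorem \ref{th:cycle}). For $m\ge2$
and large $\Lambda$ it is optimal when $\nu=1$, and its dependence on $\Lambda$ is optimal for all
$\nu$ (Theorem \ref{th:Lambda}). One case is left open. For a fixed depth $m\ge2$ and $\nu<1$, our
sufficient condition and our examples differ by the factor $\omega^{(1-\nu)/2}$.

\end{document}
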